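# Sharp limits for box certificates of the Euclidean TSP constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu and Carlsson bound the Euclidean TSP constant $\beta_2$ from above by cutting the plane into strips of height $h$, reordering tuples of $k+1$ consecutive points, and certifying the gain on a finite collection of boxes. We determine, up to constant factors, the smallest error that $M$ boxes can achieve. For fixed $k\ge3$ and $h$, the best bound approaches its limit at rate $M^{-1/k}$. When $k$ is optimized, it approaches a lower limit at rate $1/\log M$. When both parameters are optimized, it approaches $\beta_2$ at rate $\sqrt{\log\log M/\log M}$. We also prove that at their height $h=\sqrt3$, no tuple size and no number of boxes gives a bound below $3/4$.

## 1 Introduction

The length of a shortest tour through many random points in the plane is governed by a single constant, whose existence is due to Beardwood, Halton and Hammersley. We use the Poisson form of their theorem [3, 12].

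**Theorem 1 (BHH theorem).** *Let $T(\ell)$ be the length of a shortest tour through a unit-intensity Poisson process in $[0,\ell]^2$. There is a constant $\beta_2\in[0.625,\,0.92117]$ such that $\mathbb E\,T(\ell)/\ell^2\to\beta_2$ as $\ell\to\infty$.*

Simulations place $\beta_2$ near $0.7124$ [2]. Yu and Carlsson [16] obtain $\beta_2<0.90304$ as follows. In a strip of height $h$, they visit each tuple of $k+1$ consecutive points in the best order, keeping its two ends fixed. The expected length per point, $b(k,h)$, is an upper bound for $\beta_2$ and is an integral in $2k+1$ variables. To bound this integral, they use a decision tree to select disjoint boxes, assign one visiting order to each box, and use the left-to-right order elsewhere. We call such a list of boxes and orders a *certificate*.

They observe that the method improves with more computing power. This paper determines how quickly it can improve. Let $U(M;k,h)$ be the infimum of the bounds given by certificates with at most $M$ boxes, and let $b(\infty,h)=\lim_k b(k,h)$. Section 2 gives the formal definitions. We write $f\asymp g$ if $f/g$ stays between two positive constants as $M\to\infty$.

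**Theorem 2.**

*(a) For fixed $k\ge3$ and $h>0$,*
$$U(M;k,h)-b(k,h)\asymp M^{-1/k}.$$

*(b) For fixed $h>0$,*
$$\inf_k U(M;k,h)-b(\infty,h)\asymp\frac1{\log M}.$$

*(c) With absolute implied constants,*
$$\inf_{k,h}U(M;k,h)-\beta_2\asymp\sqrt{\frac{\log\log M}{\log M}}.$$

*Each upper bound is attained by boxes chosen among the leaves of a decision tree with at most $M$ leaves. The lower bounds in (b) and (c) remain true if the boxes are replaced by arbitrary measurable sets.*

By (c), certifying $\beta_2+\varepsilon$ in this way takes $\exp(\Theta(\varepsilon^{-2}\log(1/\varepsilon)))$ boxes. A tree fitted to $N$ samples, with a sample in every leaf, has at most $N$ leaves, so the lower bounds also apply to the sample size in [16].

We do not make the constants in Theorem 2 explicit. For the height used in [16], however, we have an explicit floor.

**Theorem 3.** *For every $k$, $b(k,\sqrt3)>0.752$.*

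### 1.1 Related work

The bounds of [3] were first improved in [7, 13]. After [16], Gaudio and Guan [6] allowed points to move between strips. (They quote the value $0.90380$ from another version of [16].) Dong and Cao [5] proved $0.6421\le\beta_2\le0.8810$, using tuples with $k=5$ for the upper bound.

The closest work to ours is Section 3 of [6], which asks how much the tuple method can still gain. It answers with Monte Carlo estimates and confidence intervals for $b(k,h)$, for $k\le8$ and a few heights. Those estimates do not cover all $k$ or address the number of boxes. We know of no earlier lower bound on the size of these certificates.

We use several existing ideas. Lemma 5 is a patching argument in the style of Karp [8]. Rhee [10] showed that the boundary of a square increases the expected tour length in proportion to its perimeter, and Lemma 9 is a version of that effect for strips and tuples. The exchange in Lemma 4 is standard; see [1] for its use in strips. Dyadic refinement along a decision boundary is studied in [11], and rate–distortion lower bounds for regression trees appear in [14]. Reading binary digits until an optimum is certified is the adaptive rounding idea of Beier and Vöcking [4].

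## 2 Background

We scale lengths so that the points have unit intensity. Let $p_i=(x_i,y_i)$ for $i\ge0$, with $x_0=0$. The gaps $z_i=x_i-x_{i-1}$ are exponential with mean $1/h$, the heights $y_i$ are uniform on $[0,h]$, and all are independent. Thus $p_1,p_2,\dots$ is a Poisson process in a strip. The tuple $(p_0,\dots,p_k)$ has density $h^{-1}e^{-hx_k}$ on
$$\mathcal D=\{0\le x_1\le\dots\le x_k\}\times[0,h]^{k+1}\subset\mathbb R^{2k+1}.$$
The variables of [16] are $hx_i$ and $y_i/h$, so its boxes correspond to ours.

Let $\Pi_k$ be the set of permutations of $\{0,\dots,k\}$ that fix $0$ and $k$. Write $|uv|$ for the distance between $u$ and $v$, and put
$$L_\sigma=\sum_{i=1}^k|p_{\sigma(i-1)}p_{\sigma(i)}|,\qquad L^*=\min_{\sigma\in\Pi_k}L_\sigma,\qquad a_k=\mathbb EL^*,\qquad b(k,h)=\frac{a_k}k.$$
Concatenating paths shows that $a_k$ is subadditive. Hence $b(\infty,h)$ exists and equals $\inf_kb(k,h)$.

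A *rule* is a measurable map $\rho:\mathcal D\to\Pi_k$. Its *value* is $\mathbb EL_\rho/k$, and its *loss* at a tuple is $L_\rho-L^*$. A *certificate of size $M$* is a rule that is constant on each of at most $M$ disjoint axis-parallel boxes in $\mathcal D$ and equals the identity $\mathrm{Id}$ elsewhere. We ignore box boundaries, which are null sets. The infimum of the values of these certificates is $U(M;k,h)$.

Since $x_k\le L^*\le L_{\mathrm{Id}}\le x_k+kh$, we have
$$L_{\mathrm{Id}}-L^*\le kh.\tag{1}$$
If each coordinate moves by at most $\delta$, then
$$\text{each }L_\sigma\text{ changes by at most }3k\delta.\tag{2}$$
In particular, on a box with sides at most $\delta$, a permutation that is optimal at the centre has loss at most $3k\delta$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on those of $k,h$ that are being held fixed.

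**Lemma 4.** *Consider a shortest path with prescribed ends through a finite set in a horizontal strip of height $h$. If an empty vertical slab of width $w>h$ separates the ends, then exactly one edge crosses it.*

*Proof.* The number of crossing edges is odd. If it exceeds one, two edges $uu'$ and $vv'$ cross in the same direction. Replace them by $uv$ and $u'v'$, reversing the path between them. Each new edge can be routed along the old edges outside the slab and along one wall of the slab. The length therefore changes by at most $2h-2w<0$. ∎

Consequently, if $0<i<k$ and $z_i,z_{i+1}>h$, every optimal path visits the points to the left of $p_i$, then $p_i$, then the rest.

Let $P(\ell)$ be the expected length of a shortest path from $(0,0)$ to $(\ell,0)$ through the Poisson points in $[0,\ell]\times[0,h]$. Let $N$ be the number of these points, and take $k=\lceil\ell h\rceil$. By appending points in left-to-right order and shortcutting, a solution to this problem can be converted to one for the tuple problem, and conversely, at cost at most $|x_k-\ell|+h(|N-k|+2)$. This cost has mean $O(\sqrt\ell)$, so
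$$P(\ell)/(\ell h)\to b(\infty,h).\tag{3}$$

**Lemma 5.** *For all $k$ and $h$, we have $b(k,h)\le b(\infty,h)+4h/k$ and $b(\infty,h)\le\beta_2+4/h$.*

*Proof.* Cut an optimal path on $p_0,\dots,p_{2k}$ along the vertical cross-section $V$ of the strip through $p_k$. The pieces on the left, together with $V$, form a connected graph. Doubling suitable subsegments of $V$ leaves $p_0$ and $p_k$ as its only odd vertices. An Euler trail then gives a path on $p_0,\dots,p_k$, at extra cost at most $2h$. Doing the same on the right gives $2a_k\le a_{2k}+4h$. Thus $(a_k-4h)/k$ does not decrease when $k$ doubles, which proves the first inequality.

Now let $\ell=Jh$, and cut $[0,\ell]^2$ into $J$ strips. Apply the same argument to the pieces of an optimal tour in each strip, using the whole boundary of the strip in place of $V$. If the tour lies inside one strip, first attach it to the boundary by a doubled vertical segment. We obtain $JP(\ell)\le\mathbb ET(\ell)+J(4\ell+6h)$. Divide by $\ell^2$, let $J\to\infty$, and use (3). ∎

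## 3 Lower bounds for certificates

### 3.1 A tie that involves every coordinate

Boxes approximate a decision boundary poorly when it is parallel to no coordinate axis. We first show that such a boundary occurs for every $k\ge3$.

**Lemma 6.** *For $k\ge3$ and $h>0$, there is an interior point of $\mathcal D$ at which exactly two permutations $\sigma,\sigma'$ are optimal and all $2k+1$ partial derivatives of $F=L_\sigma-L_{\sigma'}$ are nonzero.*

*Proof.* Let $m=\lfloor(k-1)/2\rfloor$. Take the columns $\{(2j,0),(2j,1)\}$ for $1\le j\le m$, a start point $(0,\frac12+\tau)$, and an end point $(2m+2,\frac12)$. If $k$ is even, replace $(2,0)$ by the two points $r_\pm=(2\pm\varepsilon,0)$. This gives $k+1$ points.

For small $\varepsilon$ and $\tau$, Lemma 4 forces an optimal path to visit the columns one after another. At $\varepsilon=\tau=0$, each column costs at least $1$, each link between columns costs at least $2$, and the two end edges have fixed lengths. Equality holds exactly for the two square waves that enter the first column at its top and at its bottom, with $r_-$ and $r_+$ consecutive.

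By continuity, no other path is optimal for small $\varepsilon,\tau$. When $\varepsilon>0$, either wave is strictly shorter with $r_-$ before $r_+$, because these points are equidistant from $(2,1)$. Two candidates $\sigma,\sigma'$ remain. At $\varepsilon=0$, their difference $F$ has opposite signs at $\tau=\pm\tau_0$, for a small fixed $\tau_0$. This persists for small $\varepsilon>0$, so some intermediate $\tau$ gives a tie.

The gradient of $F$ with respect to each point is nonzero. At either end, one wave has its neighbour above and the other below, so the vertical component is nonzero. At any other point, cancel the edges common to both waves. Some edges remain, and they all lead left in one wave and right in the other. So the horizontal component is nonzero.

Rotate the configuration by a small generic angle. The abscissas become distinct, the ends remain leftmost and rightmost, and both components of every gradient become nonzero. Finally, shrink and translate the configuration into the strip, and label it from left to right. ∎

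*Proof of the lower bound in Theorem 2(a).* Name the two permutations so that $\sigma\ne\mathrm{Id}$. Choose a small cube $K\subset\mathcal D$ centred at the tie, and a constant $c_0>0$, such that on $K$:

- $F$ is smooth, and its partial derivatives have absolute value between $c_0$ and $1/c_0$;
- every permutation other than $\sigma,\sigma'$ has loss at least $c_0$.

Reflect coordinates so that $F$ increases in each. For small $t>0$, the set
$$S=\{u\in K:-2t\le F(u)\le-t\}$$
has volume at least $c_1t$, as one sees by integrating along the first coordinate.

Given a certificate of size $M$, let $\mathcal E\subset K$ be the set where its loss is at least $t$. A point of $S$ that lies in no box labelled $\sigma$ belongs to $\mathcal E$.

Suppose instead that $u\in S$ lies in a box $B$ labelled $\sigma$, and put $s=3t/c_0$. Either $u$ is within $s$ of the top corner of $B\cap K$ in every coordinate, or $u+se_i\in B\cap K$ for some coordinate vector $e_i$. In the second case $F(u+se_i)\ge t$, so $u+se_i\in\mathcal E$. Therefore
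$$c_1t\le Ms^{2k+1}+(2k+2)\operatorname{vol}(\mathcal E).$$
Take $t=c_2M^{-1/(2k)}$, with $c_2$ small enough that the first term on the right is at most $c_1t/2$. Then $\operatorname{vol}(\mathcal E)\ge ct$. The density is bounded below on $K$, so the expected loss is at least a constant times $t^2$, which has order $M^{-1/k}$. ∎

### 3.2 The cost of cutting into strips and tuples

For fixed $h$, each junction between tuples costs a constant. The proof uses the zigzag exchange of [13].

**Lemma 7.** *For each $h>0$ there is $c_h>0$ such that $b(k,h)\ge b(\infty,h)+c_h/k$ for all $k\ge1$.*

*Proof.* Since $b(1,h)=b(2,h)$, we may assume $k\ge2$. Concatenate optimal paths on $p_0,\dots,p_k$ and $p_k,\dots,p_{2k}$. If $z_{k-1},z_k,z_{k+2},z_{k+3}>h$, Lemma 4 shows that the result visits $p_{k-1},p_k,p_{k+1},p_{k+2}$ consecutively.

On this event, exchange $p_k$ and $p_{k+1}$ whenever that shortens the path. It does so when $z_{k+1}$ is small, $y_{k-1},y_{k+1}$ are near $0$, and $y_k,y_{k+2}$ are near $h$. The expected saving is thus a positive number $c$ independent of $k$. Hence $b(\infty,h)\le a_{2k}/(2k)\le b(k,h)-c/(2k)$. ∎

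When $h$ grows, we need a saving proportional to the length of the cut. Fix a line and one of its sides, and consider a disc of radius $1/100$ centred on the line. Use *local coordinates* with unit $10^{-4}$, in which the disc has centre $0$ and radius $100$, and the chosen side is the lower half-plane. Call the disc *active* if it contains exactly four points, placed as follows:

- three points $p,q,r$ below the line, within $0.01$ of the nominal positions $(0,0)$, $(0,-1)$, $(0,-5)$;
- one point above the line, within $0.01$ of the origin.

We call $p$ the *tip*. For a unit-intensity Poisson process, the disc is active with an absolute probability $\alpha>0$.

**Lemma 8.** *Let $\gamma$ be a shortest path with prescribed ends through a finite set in the closed lower half-plane. Suppose that each of several disjoint discs meets this set in exactly three points $p,q,r$, placed as above, none of which is an end. Then deleting all the tips shortens $\gamma$ by at least $0.8$ local units per disc.*

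*Proof.* Work in one disc. Let $u$ precede $v$ in the list $p,q,r$, let $D$ be their nominal distance, and let $w$ be a point of the lower half-plane outside the disc. We claim that
$$|vu|+|uw|-|vw|\ge D-0.2.\tag{4}$$
At the nominal positions, $|vw|^2-|uw|^2\le25$ and $|vw|+|uw|\ge194$, so $|vw|-|uw|<0.13$. The perturbations change the left side of (4) by at most $0.04$. This proves the claim.

Suppose that no two of $p,q,r$ are adjacent on $\gamma$. Their three successors lie outside the disc and in a half-plane. Two of them, say the successors $u',v'$ of $u,v$, subtend at most a right angle at the origin. Thus $|u'v'|\le|u'|+|v'|-100(2-\sqrt2)$. Replacing $uu',vv'$ by $uv,u'v'$ saves at least $100(2-\sqrt2)-2(|u|+|v|)>0$, a contradiction.

If $p$ is adjacent to neither $q$ nor $r$, it follows that the neighbours of $q$ are $r$ and a point outside the disc. Deleting $q$ then saves at least $3.8$, by (4). Reinserting it beside $p$ costs at most $2|pq|\le2.04$, again a contradiction.

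So every tip is adjacent to its own $q$ or $r$, and this remains true as other tips are deleted. When its turn comes, either its other neighbour is outside its disc and (4) gives a saving of $0.8$, or its neighbours are $q$ and $r$ and the saving exceeds $1.9$. ∎

A deleted tip can be inserted beside the fourth point of its disc at cost at most $0.04$ local units. If the points on the two sides of the line are served by separate paths, each active disc therefore saves an absolute amount $s_0>0$.

**Lemma 9.** *There is an absolute constant $c>0$ such that*

*(i) $b(\infty,h)\ge\beta_2+c/h$ for $h\ge1$;*

*(ii) $b(k,h)\ge b(\infty,h)+ch/k$ for $h\ge30$ and $k\ge h/3$.*

*Proof.* (i) Let $\ell=Jh$. In each of the $J$ strips of $[0,\ell]^2$, take the optimal path that defines $P(\ell)$. On each dividing line, centre discs at the abscissas $1,\dots,\lfloor\ell\rfloor-1$. Delete the tips of all active discs, and then insert each in the strip above it. The $J$ paths can be joined into a tour at cost at most $3\ell$, so
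$$\mathbb ET(\ell)\le JP(\ell)+3\ell-\alpha s_0(J-1)(\ell-2).$$
Divide by $\ell^2$, let $J\to\infty$, and use (3).

(ii) Translate $p_0,\dots,p_{2k}$ so that $x_k=0$. The points other than $p_k$ can be realized as the first $k$ points on each side of the vertical axis in a Poisson process independent of $p_k$. Centre discs at $(0,j)$ for $1\le j\le\lfloor h\rfloor-1$, with the left side as the chosen side. At least $h-3$ of these discs avoid $p_k$.

Condition on one such disc being active. The number of further Poisson points with $|x|\le1/100$ has mean at most $h/50\le0.06k$. Since $k\ge10$, Markov's inequality shows that this number is below $k-4$ with probability at least $0.9$. In that case all four points of the disc belong to the two tuples, and none is an end.

Moving the tips of these discs from the optimal left path to the optimal right path gives $a_{2k}\le2a_k-0.9\,\alpha s_0(h-3)$. Now use $b(\infty,h)\le a_{2k}/(2k)$. ∎

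### 3.3 Counting permutations

The preceding lemmas force $k$, and in case (c) also $h$, to be large. The next lemma shows that large parameters are useful only with many permutations.

**Lemma 10.** *If a rule uses at most $M$ permutations, its value $v$ satisfies*
$$v\ge b(1,h)-2h\sqrt{\frac{\log M}k}\qquad\text{and}\qquad v\ge\frac h{2e}\,M^{-1/k}.$$

*Proof.* For $\theta>0$, Jensen's inequality gives
$$-\theta\,\mathbb EL_\rho\le\log\sum_\sigma\mathbb Ee^{-\theta L_\sigma},\tag{5}$$
where the sum is over the permutations used. The same holds conditionally on $x=(x_1,\dots,x_k)$.

Given $x$, the expected length of an edge $p_ip_j$ is an increasing function of $|x_i-x_j|$. The left-to-right path is a minimum spanning tree for such weights, so $\mathbb E[L_\sigma\mid x]\ge\mathbb E[L_{\mathrm{Id}}\mid x]$. Changing one height changes $L_\sigma$ by at most $2h$. The bounded differences estimate [9] therefore gives
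$$\log\mathbb E[e^{-\theta L_\sigma}\mid x]\le-\theta\,\mathbb E[L_{\mathrm{Id}}\mid x]+\frac{\theta^2(k+1)(2h)^2}8.$$
The last term is at most $\theta^2kh^2$. Apply (5) conditionally and average over $x$ to get $kv\ge k\,b(1,h)-\theta^{-1}\log M-\theta kh^2$. Optimizing $\theta$ proves the first inequality.

For the second, bound each edge below by its vertical extent and integrate out the heights along the path. This gives $\mathbb Ee^{-\theta L_\sigma}\le(2/(\theta h))^k$. Take $\theta=2eM^{1/k}/h$ in (5). ∎

*Proof of the lower bounds in Theorem 2(b) and (c).* A certificate of size $M$ uses at most $M+1$ permutations, whatever the shapes of its regions. So it suffices to consider a rule of value $v$ that uses at most $M$ permutations.

For (b), Lemmas 7 and 10 give
$$v-b(\infty,h)\ge\max\left\{\frac{c_h}k,\ c_h-2h\sqrt{\frac{\log M}k}\right\}.$$
If $k\ge16h^2c_h^{-2}\log M$, the second term is at least $c_h/2$. Otherwise the first is at least $c_h^3/(16h^2\log M)$.

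For (c), suppose that $v\le\beta_2+\varepsilon$, with $\varepsilon$ below a small absolute constant. Then $v<1$. Since $v\ge\mathbb Ex_k/k=1/h$, we have $h>1$, and Lemma 9(i) gives $h\ge c/\varepsilon\ge30$. Also $k>kv\ge\mathbb E|y_0-y_k|=h/3$, so Lemma 9(ii) gives $k\ge ch/\varepsilon\ge c^2/\varepsilon^2$. By Lemma 10,
$$\log M\ge k\log\frac h{2e}\ge\frac{c^2}{\varepsilon^2}\log\frac c{2e\varepsilon}.$$
For large $M$, this fails when $\varepsilon$ is a sufficiently small multiple of $\sqrt{\log\log M/\log M}$. ∎

## 4 Constructing matching decision trees

### 4.1 Optimizing both parameters

*Proof of the upper bound in Theorem 2(c).* Let $h$ be a positive integer, $k=h^2$, and $\delta=h^{-5}$. Cut $[0,2h]^k\times[0,h]^{k+1}$ into cubes of side $\delta$. Keep those contained in $\mathcal D$, and label each by a permutation that is optimal at its centre.

A tuple is covered unless $x_k>2h$ or some gap is at most $\delta$. Since $x_k$ has mean $h$ and variance $1$, these exceptions have total probability at most $h^{-2}+kh\delta=2h^{-2}$. By (1), (2) and Lemma 5, the value is at most
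$$\beta_2+8/h+3\delta+2/h\le\beta_2+13/h.$$
The number of cubes is at most $(2h^6)^{2h^2+1}=\exp(O(h^2\log h))$. We may therefore take $h$ of order $\sqrt{\log M/\log\log M}$. ∎

### 4.2 Fixed strip height

A uniform grid would lose a factor of $\log\log M$ in (b). We avoid this by showing that, with high probability, $O(k)$ threshold questions determine an exactly optimal path. We first bound the probability of a near tie.

**Lemma 11.** *Fix $h$. For all $n$, all distinct $\sigma,\sigma'\in\Pi_n$, and $0<\delta<1$,*
$$\Pr(|L_\sigma-L_{\sigma'}|\le\delta)\le Cn\delta^{1/12}.$$

*Proof.* Let the two paths first diverge at $p_i$, continuing to $p_j$ and $p_l$ respectively. Put $F=L_\sigma-L_{\sigma'}$ and
$$F'=\frac{\partial F}{\partial y_i}=\frac{y_i-y_j}{|p_ip_j|}-\frac{y_i-y_l}{|p_ip_l|}.$$
This has the sign of $(y_i-y_j)/|x_i-x_j|-(y_i-y_l)/|x_i-x_l|$, which is affine in $y_i$. So $F$ has at most two monotone pieces as a function of $y_i$, and
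$$\Pr(|F|\le\delta,\ |F'|>\sqrt\delta)\le4\sqrt\delta/h.$$

Let $\xi=\delta^{1/12}$. Outside an event of probability at most $Cn\xi$, the gaps $z_1,\dots,z_n$ are at least $\xi$ and $x_n+h\le1/\xi$. For such abscissas,
$$-\frac{\partial F'}{\partial y_j}=\frac{(x_i-x_j)^2}{|p_ip_j|^3}\ge\xi^5.$$
The conditional probability that $|F'|\le\sqrt\delta$ is then at most $2\sqrt\delta/(h\xi^5)=2\xi/h$. Adding the three bounds proves the lemma. ∎

*Proof of the upper bound in Theorem 2(b).* We describe the tree as a procedure that asks whether a coordinate is at least a given threshold.

*Stage 1.* Determine $n_i=\lfloor x_i/h\rfloor$ for $i=1,\dots,k$ in turn, using the thresholds $n_{i-1}h,(n_{i-1}+1)h,\dots$. This takes at most $2k+x_k/h$ questions. Mark $0$, $k$, and every interior index $i$ with $n_i-n_{i-1}\ge2$ and $n_{i+1}-n_i\ge2$. Both gaps beside a marked interior index exceed $h$.

*Stage 2.* For each pair $s<t$ of consecutive marked indices, proceed in rounds. In round $r$, read the $r$th binary digit after the point of $x_i/h$ and $y_i/h$ for $s\le i\le t$, unless it is already known. Stop when, throughout the current box, $x_s\le\dots\le x_t$ holds and a single path from $p_s$ to $p_t$ through these points is optimal.

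When the procedure ends, its box lies in $\mathcal D$. By Lemma 4, the concatenation of the chosen paths is optimal throughout that box. It remains to count the questions in Stage 2.

For $s<t$, let $\Delta[s,t]$ be the minimum of $h$, the gaps $z_{s+1},\dots,z_t$, and the absolute differences in length between distinct paths from $p_s$ to $p_t$ through $p_s,\dots,p_t$. This quantity cannot increase when the interval is enlarged, since paths can be extended in left-to-right order. Put $m=t-s$. By (2), the rounds stop once $6mh2^{-r}\le\Delta[s,t]$. They therefore use at most
$$W[s,t]=4m\log_2\bigl(12mh/\Delta[s,t]\bigr)$$
questions. The function $W$ is nonnegative and superadditive over adjacent intervals.

In the infinite sequence of points, let $T_0=0$, and let $T_1<T_2<\dots$ be the odd indices $i$ with $z_i,z_{i+1}\ge2h$. Those below $k$ are marked. So Stage 2 uses at most $W_1+\dots+W_k$ questions, where $W_j=W[T_{j-1},T_j]$.

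The quadruples $(z_i,y_i,z_{i+1},y_{i+1})$ with $i$ odd are independent and identically distributed. The indices $T_j$ divide them into independent runs of geometric length. The variable $W_j$ depends only on runs $j-1$ and $j$, where run $0$ consists of $y_0$. Hence $W_j$ and $W_{j'}$ are independent when $|j-j'|\ge2$.

For $j\ge2$, the sequence seen from $p_{T_{j-1}}$ has the original law conditioned on $z_1\ge2h$, an event of probability $e^{-2h^2}$. Let $u$ be large and $n=\lceil\sqrt u\,\rceil$. Lemma 11 and a union bound give, for every $j$,
$$\Pr\bigl(\Delta[T_{j-1},T_j]\le e^{-u}\bigr)\le\Pr(T_j-T_{j-1}>n)+C(n!)^2e^{-u/12}\le Ce^{-c\sqrt u}.$$
It follows that $\sup_j\mathbb EW_j^2<\infty$. Both $\sum_{j\le k}W_j$ and $x_k$ thus have mean and variance $O(k)$. By Chebyshev's inequality, there is an integer $A=A(h)$ such that the procedure asks more than $Ak$ questions with probability at most $C/k$.

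Truncate the tree at depth $Ak$, and keep the leaves where the procedure has ended. By (1) and Lemma 5, the value is at most $b(k,h)+Ch/k\le b(\infty,h)+C'/k$. Take $k=\lfloor A^{-1}\log_2M\rfloor$. ∎

### 4.3 Fixed tuple size and strip height

Here the tree must approximate both the decision boundary and the slanted faces of $\mathcal D$. We use the following consequence of Wongkew's tube estimate [15]. The zero set of a nonzero polynomial on $\mathbb R^d$ meets $O(s^{1-d})$ of the grid cubes of side $s$ in a unit cube, with a constant depending only on $d$ and the degree.

*Proof of the upper bound in Theorem 2(a).* Divide all coordinates by $h$. The heights now lie in $[0,1]$, and the density is $Ce^{-h^2x_k}$. Every box below is labelled by a permutation that is optimal at its centre.

Let $\Sigma\subset\mathcal D$ be the set where two distinct paths have equal length. It is semialgebraic, and it is null by Lemma 11. It therefore lies in the zero set of a nonzero polynomial, and meets $O(s^{-2k})$ grid cubes of side $s$ in any unit cube.

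Fix a unit lattice cube $Q$ in the space of abscissas, and a dyadic $\delta\le1$. We claim that $O(\delta^{-2k})$ boxes suffice to make the Lebesgue integral of the loss over $\mathcal D\cap(Q\times[0,1]^{k+1})$ at most $O(\delta^2)$, uniformly in $Q$.

Starting from $Q$, dyadically subdivide each cube whose interior meets a hyperplane $x_i=x_{i+1}$, stopping at side $\delta^2$. This leaves $O(t^{1-k})$ cubes of each side $t$. Those whose interiors still meet a hyperplane have total volume $O(\delta^2)$, so by (1) we may discard them. We also discard cubes on which the abscissas are out of order. Let $Q'$ be a remaining cube, of side $t$.

If $t\ge\delta$, cut $Q'\times[0,1]^{k+1}$ into cubes of side $t$. This gives $O(t^{-2k})$ cubes in total for each $t$. Then subdivide every cube that meets $\Sigma$, stopping at side $\delta$. Summing over scales gives $O(\delta^{-2k})$ cubes. A cube that avoids $\Sigma$ has zero loss. The others have total volume $O(\delta)$ and loss $O(\delta)$, so they contribute $O(\delta^2)$.

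If $\delta^2\le t<\delta$, put $\eta=\delta(\delta/t)^{k/(k+1)}\in[t,1]$. Cut $[0,1]^{k+1}$ into equal cubes of side between $\eta/2$ and $\eta$, and take their products with $Q'$. At this scale, the number of boxes and the integrated loss are respectively
$$O(t^{1-k}\eta^{-k-1})=O\bigl(\delta^{-2k}\,t/\delta\bigr)\qquad\text{and}\qquad O(t\eta)=O\bigl(\delta^2(t/\delta)^{1/(k+1)}\bigr).$$
Both sum geometrically over $t<\delta$, which proves the claim.

At most $(j+1)^k$ relevant cubes $Q$ lie in the range $j\le x_k\le j+1$. For these, apply the claim with a dyadic mesh within a factor of two of $\delta e^{h^2j/4}$. If that number exceeds $1$, use no boxes and apply (1). The total number of boxes and the expected loss are then
$$O\Bigl(\delta^{-2k}\sum_j(j+1)^ke^{-kh^2j/2}\Bigr)\qquad\text{and}\qquad O\Bigl(\delta^2\sum_j(j+1)^ke^{-h^2j/2}\Bigr).$$
Both series converge. All cuts are recursive and axis-parallel, and the discarded leaves also number $O(\delta^{-2k})$. Take $\delta$ of order $M^{-1/(2k)}$. ∎

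This completes the proof of Theorem 2.

## 5 A numerical floor

We refine the nearest-neighbour argument of [3] by using the fact that a path in a strip must make horizontal progress.

*Proof of Theorem 3.* Let $h=\sqrt3$. For a vector $w$, put $d_\pm(w)=|w|\mp w_x/2$. A path from $p_0$ to $p_k$ has length $x_k/2+\sum d_+(w)$, where the sum is over its directed edges. Split each term of the sum equally between the two ends of its edge.

Extend the sequence of points to infinity in both directions, and place an interior point $p_i$ at the origin. The other points form a Poisson process in a strip, in which the origin has uniform height. The share of $p_i$ is at least $V/2$, where
$$V=\min_{q\ne q'}\,[d_+(q)+d_-(q')]$$
and $q,q'$ range over that process. Write $V=m_++m_-+G$, where $m_\pm=\min_qd_\pm(q)$ and $G\ge0$. By symmetry, letting $k\to\infty$ gives
$$b(\infty,h)\ge\frac1{2h}+\mathbb Em_++\frac12\,\mathbb EG.\tag{6}$$

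*The term $\mathbb Em_+$.* Put $\mu=2/\sqrt3$. The set $E_\pm(t)=\{d_\pm\le t\}$ is an ellipse with vertical semi-axis $r=\mu t$ and area $\pi\mu r^2$. For $0\le u\le1$, a horizontal line at distance $ur$ from its centre cuts off area $\mu r^2\psi(u)$, where $\psi(u)=\arccos u-u\sqrt{1-u^2}$. Direct integration gives
$$\int_0^1\psi=\frac23,\qquad\int_0^1\psi^2=\frac{2\pi}3-\frac{64}{45}>\frac23.$$
Jensen's inequality for the measure $\frac32\psi\,du$ shows that $\int_0^1\psi^n\ge\frac23$ for all $n\ge1$. Hence $\int_0^1(e^{a\psi}-1)\ge\frac23(e^a-1)$ for $a\ge0$.

Apply this to the two walls of the strip, using $e^{a+a'}\ge1+(e^a-1)+(e^{a'}-1)$ for $a,a'\ge0$. We get
$$\Pr(m_+>t)\ge e^{-\pi\mu r^2}\Bigl[1+\mathbf 1_{\{r\le h\}}\frac{4r}{3h}\bigl(e^{\mu r^2}-1\bigr)\Bigr].$$
Since $(\pi-1)\mu h^2>7$, integration over $t$ yields
$$\mathbb Em_+\ge\frac1{2\mu^{3/2}}+\frac1{2h}\Bigl(\frac{1-e^{-7}}{\pi-1}-\frac1\pi\Bigr)>0.4457.$$

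*The term $\mathbb EG$.* For a point $q$ and $s\ge0$, put
$$R=|q|+s,\qquad t_\pm=R\mp q_x/2,\qquad\Lambda(q,s)=E_+(t_+)\cup E_-(t_-).$$
If $q$ is the only point of the process in $\Lambda(q,s)$, then it attains both minima and $G>s$. At most one point has this property.

To bound the area of $\Lambda(q,s)$, assume by symmetry that $q_x\ge0$. Since $d_-\le3d_+$ and $t_-\le3t_+$, both ellipses contain $E_+(t_-/3)$. The area is thus at most $\pi\mu^3(t_+^2+\frac89t_-^2)$. This is convex in $q_x\in[0,R]$, and checking the endpoints bounds it by $AR^2$, where $A=\frac94\pi\mu^3=2\sqrt3\,\pi$.

The position $q$ lies in the strip with probability at least $1-|q_y|/h$. The Mecke formula for Poisson processes now gives
$$\mathbb EG\ge\int_0^\infty e^{-AR^2}\int_{|q|\le R}\Bigl(1-\frac{|q_y|}h\Bigr)dq\,dR=\frac14\Bigl(\frac\pi A\Bigr)^{3/2}-\frac2{3hA^2}>0.0355.$$

Substituting in (6), we obtain $b(k,\sqrt3)\ge b(\infty,\sqrt3)>0.2886+0.4457+0.0177=0.752$. ∎

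## 6 Conclusions and future work

Box certificates can approach $\beta_2$ arbitrarily closely, but only if the strip height and the tuple size both grow, and then only at the rate in Theorem 2(c). With the parameters of [16], the best possible error relative to $b(4,\sqrt3)$ has order $M^{-1/4}$.

Our lower bounds concern the number of boxes or permutations. They do not exclude a short analytic proof about a rule that uses many permutations, and they do not cover the crossovers of [6]. Their constants are too small to give useful predictions at present computational sizes. The simulations in [6] also suggest that the floor in Theorem 3 is well below the true limit.

The rate in Theorem 2(b) comes from ending each tuple after a fixed number of points. By Lemma 4, ending it at a point with two long adjacent gaps costs nothing. It would be interesting to find the optimal rate for certificates that use such tuples of variable length.
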